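# $C^0$-Generic Completeness of Uncertain MDP Abstractions for $\omega$-Regular Control in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction refinement with uncertain MDPs is known to return certified near-optimal controllers when the specification has a deadline. We remove the deadline. We consider systems $x_{t+1}=f(x_t,u_t,w_t)$ with finitely many actions, a compact safe set and semialgebraic regions of interest, each contained in the closure of its interior. The disturbance has a bounded density whose support is a convex body of dimension at least that of the state. In state dimension two or more, we prove that for every $\omega$-regular specification and every tolerance, refinement of set-valued MDP abstractions terminates for a set of vector fields that is open and dense in the uniform norm. The returned controller is certified near-optimal among all history-dependent controllers, from every initial state. For LTL$_f$ without a deadline, and Lipschitz $f$ with a bounded transition density, we prove more, in every dimension: the bounds converge whenever the optimal probability depends continuously on $f$. No method whose bounds tolerate small errors in $f$ can converge otherwise. An example shows that the uniform norm cannot be replaced by the $C^1$ norm.

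## I. Introduction

Many control tasks never end. A robot must patrol and recharge indefinitely, or a plant must reach an operating range and stay there. Abstraction-based synthesis treats such tasks by replacing the system with a finite *uncertain MDP* (UMDP), which yields a controller and two bounds on the optimal satisfaction probability. The partition is refined until the bounds are close.

Gracia and Lahijanian [1] proved that this loop terminates over a finite horizon if the ambiguity of the UMDP vanishes, as it does for *set-valued MDPs* (SMDPs) [2]. They later treated unknown dynamics, again over a finite horizon [3]. Without a deadline, one-step errors can no longer be summed, since an arbitrarily small spurious transition can turn probability $0$ into probability $1$. We therefore ask: *over an infinite horizon, is failure to terminate typical or exceptional?*

Tkachev et al. [4] give infinite-horizon error bounds under conditions on the absorbing sets of the system. Dutreix et al. [5] give sound bounds for $\omega$-regular objectives and refine them heuristically. Majumdar et al. [6], [7] under-approximate the almost-sure winning region through finite games. They show that reaching this region need not give the optimal probability, and they leave the characterization of that probability open. Meng and Liu [8] place an abstraction between a system and a perturbed version of it, which leaves open whether the two have nearly the same value. For uncontrolled systems, Braverman, Grigo and Rojas [9] prove that the ergodic measures are computable for almost every noise radius. We know of no earlier result that closes both bounds, for a generic class of controlled systems with bounded noise, under all $\omega$-regular specifications.

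Under the assumptions of Section III, we make three contributions.

1. In dimension $n\ge2$, for every $\omega$-regular specification and tolerance, refinement terminates on an open and dense set of vector fields in the uniform norm (Theorem 2). This also holds within the Lipschitz, bounded-density class of [1].
2. For LTL$_f$ without a deadline and systems in that class, we identify the limits of the bounds under vanishing perturbations. Refinement is asymptotically optimal at every well-posed instance (Theorem 1).
3. We exhibit a $C^1$-open set of planar systems on which SMDP refinement never terminates for a reach-avoid task (Theorem 3).

The core of the proof is a closing lemma, which turns the spurious behavior of the optimistic abstraction into robust behavior of a nearby system. Closing pseudo-orbits by $C^0$ perturbations and then using semicontinuity is a classical method of deterministic dynamics [10], [11]. The use of a generic noise radius to make invariant sets robust comes from [9]. Two obstacles are particular to our setting. The vector field cannot see the automaton state, so a perturbation that helps in one automaton state may be fatal in another. Also, supports are connected, so each added transition brings a continuum of others, and over an infinite horizon none of these can be neglected.

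Our genericity is topological, and we make no claim about the measure of the exceptional set. We do not settle general $\omega$-regular specifications for $n=1$.

## II. Basic Notation

We use the maximum norm $|\cdot|$ on vectors and the uniform norm $\|\cdot\|$ on maps. The closed and open balls are $B(x,a)$ and $B^\circ(x,a)$, and $\oplus$ is the Minkowski sum. For probability measures, $\mathcal W_\infty(\gamma,\gamma')$ is the least $a$ such that some coupling satisfies $|y-y'|\le a$ almost surely. Distances between tuples $(x,z)$ or $(x,z,u)$ are measured in $x$, and are infinite if the discrete components differ.

## III. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),$$
where $x_t\in\mathbb R^n$, the action set $U$ is finite, and the $w_t$ are i.i.d. with law $P_W$. A finite Borel partition $R$ of $\mathbb R^n$ gives the regions of interest, and the labeling is constant on each region. The safe set $X_{\rm safe}$ is a union of regions. We write $X^\circ$ for the union of the interiors of the regions.

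**Assumption 1.** $X_{\rm safe}$ is compact. Each region has a Lebesgue-null boundary and lies in the closure of its interior.

**Assumption 2.** $P_W$ has a bounded density. Its support $W\subset\mathbb R^d$ is compact and convex, and $d\ge n$.

These two assumptions hold throughout. The next is needed only for general $\omega$-regular specifications.

**Assumption 3.** There is a closed set $\Sigma\subset\mathbb R^n$ such that:

- (i) for every open cube $Q$, the set $Q\setminus\Sigma$ is connected and dense in $Q$;
- (ii) every point outside $\Sigma$ has arbitrarily small connected open neighborhoods $N$ that meet at most two regions $r$, with each $N\cap\operatorname{int}r$ connected.

Semialgebraic regions that satisfy Assumption 1 also satisfy Assumption 3. Take for $\Sigma$ the points of $\bigcup_r\partial r$ near which this union is not a $C^1$ hypersurface. This set has dimension at most $n-2$ [12].

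Let $\mathcal F$ be the Banach space of continuous maps $f:X_{\rm safe}\times U\times W\to\mathbb R^n$, and let $\mathcal T_f(\cdot\mid x,u)$ be the transition kernel of $f$. We call $f$ *regular* if it is Lipschitz and $\mathcal T_f$ has a uniformly bounded density. These are the hypotheses on the dynamics in [1].

A specification is a deterministic parity automaton with state set $Z$ and initial state $z_{\rm init}$. We write $z\cdot y$ for the state reached from $z$ on the label of $y$. There are two sinks, an accepting one $z_\top$ and a rejecting one $z_\bot$, at which the trajectory is stopped. All other states are *live*. For live $z$ and $y\notin X_{\rm safe}$, we have $z\cdot y=z_\bot$. A run that remains live is accepted if the largest priority seen infinitely often is even.

This covers $\square\,\mathrm{safe}\wedge\varphi$ for every LTL or $\omega$-regular $\varphi$. An *LTL$_f$ specification*, with the prefix semantics of [1] and no deadline, is accepted exactly when $z_\top$ is reached.

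A *live pair* is a pair $(x,z)$ with $x\in X_{\rm safe}$ and $z$ live. Controllers are Borel, and may be randomized and history-dependent. Let $\Pr^*_f(x,z)$ be the optimal acceptance probability from $(x,z)$, and put $\Pr^*_f(x):=\Pr^*_f(x,z_{\rm init}\cdot x)$.

**Problem 1.** Given $f$, a specification and $\varepsilon>0$, find a controller $\kappa$ and functions $\underline p,\overline p$ such that, for all $x$,
$$\underline p(x)\le{\Pr}_f^\kappa(x)\le{\Pr}^*_f(x)\le\overline p(x)\le\underline p(x)+\varepsilon .$$

*Overview of the approach.* We enclose the bounds of every accurate abstraction between two functions that depend only on the system. Their limiting difference is upper semicontinuous, which gives openness. The closing lemma makes this difference small at one initial pair, and a maximum principle extends the estimate to all pairs. Proofs are in the Appendix.

## IV. Abstraction-Based Controller Design

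### A. UMDP Abstraction

Take a cube whose interior contains $X_{\rm safe}$ and the range of $f$. Partition it into finitely many Borel cells of diameter at most $2\eta$, each inside one region, and choose a representative point in each cell. A UMDP $\mathcal U$ assigns to every safe representative $s$ and action $u$ a closed convex set $\Gamma_{s,u}$ of distributions on the representatives. It is *sound* if $\Gamma_{s,u}$ contains the distribution of the next cell under $\mathcal T_f(\cdot\mid x,u)$, for every $x$ in the cell of $s$.

The bounds of $\mathcal U$ are the acceptance probabilities
$$\underline p=\sup_{\text{strategy}}\ \inf_{\text{adversary}}\Pr,\qquad \overline p=\sup_{\text{strategy}}\ \sup_{\text{adversary}}\Pr,$$
where the adversary selects a member of $\Gamma_{s,u}$ after each history.

**Definition 1.** The *$\infty$-ambiguity* of $\mathcal U$ is $\phi_\infty(\mathcal U):=\max_{s,u}\operatorname{diam}_{\mathcal W_\infty}\Gamma_{s,u}$. A sound abstraction procedure is *admissible* if $\phi_\infty\to0$ as $\eta\to0$. It is *asymptotically optimal* for $f$ and a specification if $\sup_x(\overline p-\underline p)\to0$ as $\eta\to0$.

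The 1-Wasserstein diameter used in [1] is too weak here. Allowing mass $\eta$ to move to an arbitrary cell adds only $O(\eta)$ to that diameter, yet makes the lower bound for staying safe forever equal to zero.

The SMDP abstraction [2] also partitions $W$ into cells of diameter at most $2\eta$, which we take to have positive probability. Each disturbance cell is assigned the cluster of state cells that meet its reachable set, and the adversary distributes its probability within that cluster. Cluster diameters tend to zero, so this procedure is admissible. It remains admissible if reachable sets are inflated by margins tending to zero.

For an SMDP, $\underline p$ is the value of a finite stochastic parity game and $\overline p$ is the value of a finite MDP. Both are attained by deterministic memoryless strategies on the product with the automaton [13].

**Algorithm 1** (the refinement loop of [1]). For $\eta=\eta_1,\eta_2,\ldots\to0$, build the SMDP and compute $\underline p,\overline p$. Stop when $\sup_x(\overline p-\underline p)\le\varepsilon$, and return the bounds and a strategy attaining $\underline p$.

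If the algorithm stops, it solves Problem 1.

### B. Perturbed Value Functions

It is convenient to allow auxiliary noise. An *extended field* is a continuous map $F:X_{\rm safe}\times U\times\Omega\to\mathbb R^n$, where $\Omega=W\times[-1,1]^k$ carries the product $\mu$ of $P_W$ and the uniform law. We regard any field as an extended field that ignores further noise coordinates. The support of $\mathcal T_F(\cdot\mid x,u)$ is $\Phi_F(x,u):=F(x,u,\Omega)$. Put
$$d(F,F'):=\sup_{x,u}\mathcal W_\infty\big(\mathcal T_F(\cdot\mid x,u),\mathcal T_{F'}(\cdot\mid x,u)\big)\le\|F-F'\|.$$

**Definition 2.** An *$e$-adversary for $F$ from $x$* chooses $x_0\in X_{\rm safe}\cap B(x,e)$. It then chooses, as a Borel function of the history, a law for $x_{t+1}$ within $\mathcal W_\infty$-distance $e$ of $\mathcal T_F(\cdot\mid x_t,u_t)$. For a live pair $(x,z)$, let $\underline v_e(F;x,z)$ and $\overline v_e(F;x,z)$ be the sup-inf and the sup-sup of the acceptance probability over controllers and $e$-adversaries. Set
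$$\underline v:=\lim_{e\downarrow0}\underline v_e,\qquad\overline v:=\lim_{e\downarrow0}\overline v_e,\qquad D:=\overline v-\underline v .$$
All value functions equal $1$ at $z_\top$ and $0$ at $z_\bot$.

If $d(F,F')\le a$ and $|x-x'|\le a$, the triangle inequality gives
$$\underline v_{e+a}(F;x,z)\le\underline v_e(F';x',z)\le\overline v_e(F';x',z)\le\overline v_{e+a}(F;x,z).\tag{1}$$
Thus $\underline v$ is lower semicontinuous in $(F,x)$, while $\overline v$ and $D$ are upper semicontinuous. By (1) and a finite cover, for every compact set $K$ of live pairs,
$$D(f;\cdot)<\varepsilon\text{ on }K\quad\Longrightarrow\quad\sup_K(\overline v_e-\underline v_e)(f;\cdot)<\varepsilon\ \text{ for some }e>0.\tag{2}$$

**Proposition 1.** Let $\mathcal U$ be a sound abstraction of $f$, and let $e=\phi_\infty(\mathcal U)+2\eta$. At every initial pair $(x,z_{\rm init}\cdot x)$,
$$\underline v_e\le\underline p\le{\Pr}^*_f\le\overline p\le\overline v_e .$$

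## V. Completeness over an Infinite Horizon

We state six lemmas and then the theorems. The first removes auxiliary noise. It also shows that regular fields are dense in $\mathcal F$.

**Lemma 1.** Let $f\in\mathcal F$, and let $F$ be an extended field with $\|F-f\|<\theta$. There are regular $f_k$ with $\|f_k-f\|<\theta$ and $d(f_k,F)\to0$.

**Lemma 2.** For regular $f$ and every live pair $(x,z)$,
$$\overline v(x,z)\le\max_u\int\overline v(y,z\cdot y)\,\mathcal T_f(dy\mid x,u),\qquad \underline v(x,z)\ge\max_u\int\underline v(y,z\cdot y)\,\mathcal T_f(dy\mid x,u).$$

Next we represent the optimistic value by a finite Markov chain. Fix an extended field $G$ with noise space $\Omega$, a live pair $(x^*,z^*)$ and $e\in(0,1)$. Make the following choices.

- Take $a\in(0,e/4)$ such that $G$ varies by at most $e/4$ when $x$ and $\omega$ each move by at most $2a$.
- Cut $\Omega$ by a grid into closed convex cells $\Delta$ of positive measure and diameter at most $a$. Pick $\omega_\Delta=(w_\Delta,\omega'_\Delta)\in\Delta$.
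- Take a finite set $S\subset X^\circ\setminus\{x^*\}$ such that every point within distance $1$ of the range of $G$ is within $a$ of a point of $S$ in its own region.

Define an MDP whose states are $(x^*,z^*)$ and the pairs in $S\times Z$ that are live or have a sink as second component. The latter are absorbing. A decision at a live state $(s,z)$ consists of an action $u$ and points $s_\Delta\in S\cap B(G(s,u,\omega_\Delta),e)$, one for each $\Delta$. With probability $\mu(\Delta)$, the next state is $(s_\Delta,z\cdot s_\Delta)$.

**Lemma 3.** This MDP has a deterministic memoryless policy whose acceptance probability from $(x^*,z^*)$ is at least $\overline v(G;x^*,z^*)$.

We call the resulting Markov chain an *$e$-chain* of $G$. Its states are $i=(s_i,z_i)$, with actions $u_i$, successors $j(i,\Delta)$ and transition probabilities $P(i,j)$.

Give each state its own *marker* $p_i\in\mathbb R^n$, all distinct. The initial state has marker $x^*$. Every other $p_i$ lies in the interior of the region of $s_i$, within $a$ of $s_i$. Distinct markers let the continuous state record the automaton state. The next lemma builds the chain into a vector field.

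**Lemma 4.** Suppose $G(x,u,w,0)=f(x,u,w)$, and let $F_0$ be an extended field on $\Omega$. For every live $i$ and every $\Delta$, let $\ell_{i,\Delta}$ be a path from $y_{i,\Delta}:=f(p_i,u_i,w_\Delta)$ to $p_{j(i,\Delta)}$. Let $\rho\in(0,a]$ be such that the balls $B(p_i,\rho)$ are disjoint and each, except possibly the initial one, lies in one region. For every $\zeta\in(0,1)$ there is an extended field $F$ with the following properties.

- (a) $F=F_0$ unless $x\in B(p_i,\rho)$ and $u=u_i$ for a live $i$. In that case, for $\omega\in\Delta$, the value of $F$ lies on $\ell_{i,\Delta}$ or on the segment from $F_0(x,u,\omega)$ to $y_{i,\Delta}$.
- (b) $\mathcal T_F\ge c_0\mathcal T_{F_0}$ for some $c_0>0$.
- (c) Put $N_i:=B(p_i,\rho/2)\times\{z_i\}$. Against every $(\rho/4)$-adversary, playing $u_i$ in $N_i$ leads to $N_j$ with probability at least $(1-\zeta)P(i,j)$.

This suffices for LTL$_f$. For general specifications, the paths must also be safe to land on. Where several regions meet, a path may be forced through an unwanted region. The next lemma ensures that a support approaches such a place only if it already meets all the regions there.

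**Lemma 5.** Let Assumption 3 hold, let $G_0$ be an extended field, and let $\alpha>0$. There are $\tau\in(0,\alpha)$ and an extended field $G_1$, with one more noise coordinate, such that:

- (a) $\|G_1-G_0\|\le\alpha$, and $G_1=G_0$ when the new coordinate is zero;
- (b) if $y$ is within $\tau$ of both $\Sigma$ and $\Phi_{G_1}(x,u)$, then every region that meets $B(y,\tau)$ also meets $\Phi_{G_1}(x,u)\cap B(y,\alpha)$.

**Lemma 6 (Closing).** Let $n\ge2$ and let Assumption 3 hold. For every specification, live pair $(x^*,z^*)$ and $\varepsilon>0$, the set $\{f:D(f;x^*,z^*)<\varepsilon\}$ is open and dense in $\mathcal F$.

We say that Problem 1 is *well posed* at a regular $f$ if $\sup_x|\Pr^*_{f'}(x)-\Pr^*_f(x)|\to0$ as regular $f'$ tend uniformly to $f$.

**Theorem 1 (LTL$_f$ without a deadline).** Let Assumptions 1 and 2 hold, let $f$ be regular, and consider an LTL$_f$ specification. At every live pair,
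$$\underline v(f;x,z)={\Pr}^*_f(x,z),\qquad\overline v(f;x,z)=\limsup_{f'\to f,\ f'\text{ regular}}{\Pr}^*_{f'}(x,z).$$
If the problem is well posed at $f$, every admissible procedure is asymptotically optimal. Otherwise there is $\varepsilon>0$ such that no bounds with gap at most $\varepsilon$ enclose $\Pr^*_{f'}$ for all regular $f'$ near $f$.

An SMDP built from reachable sets inflated by a positive margin is sound on a neighborhood of $f$. For that procedure, well-posedness is therefore necessary and sufficient for asymptotic optimality.

**Theorem 2 (Generic completeness).** Let Assumptions 1–3 hold and $n\ge2$. For every specification and every $\varepsilon>0$, the set
$$\mathcal G:=\Big\{f\in\mathcal F:\ \sup_{x,z}(\overline v_e-\underline v_e)(f;x,z)<\varepsilon\text{ for some }e>0\Big\}$$
is open and dense in $\mathcal F$. For $f\in\mathcal G$, every admissible procedure has $\sup_x(\overline p-\underline p)<\varepsilon$ for all small $\eta$, and Algorithm 1 solves Problem 1 in finitely many iterations. For LTL$_f$ specifications, neither $n\ge2$ nor Assumption 3 is needed.

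**Corollary 1.** Let Assumptions 1–3 hold and $n\ge2$.

- (i) For every specification and $\varepsilon>0$, Algorithm 1 terminates on a relatively open and dense set of regular fields.
- (ii) There is a dense $G_\delta$ subset of $\mathcal F$ on which every admissible procedure is asymptotically optimal for all specifications. For these fields, finite-memory controllers that observe only a finite partition approach the optimum over all controllers.

The fields in (ii) are continuous, and we do not claim that they are regular.

## VI. Failure in the $C^1$ Topology

Let $n=d=2$, let $w$ be uniform on $[-1,1]^2$, and let $X_{\rm safe}=[-5,5]^2$. With $U=\{0,1\}$, define
$$f(x,0,w)=(-3,0)+w,\qquad f(x,1,w)=(\sin(\pi x_1)-1,\,0)+w.$$
Within $X_{\rm safe}$, let $\mathrm{goal}=\{0\le x_2\le x_1/10\}$ and $\mathrm{bad}=\{-x_1/10\le x_2<0\}$. The task is to reach goal before bad. Assumptions 1–3 hold.

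**Theorem 3.** Let $h\in\mathcal F$ satisfy $\|h\|\le1/100$ and be $(1/100)$-Lipschitz in $w$. Every SMDP abstraction of $f+h$ has $\overline p-\underline p>1/3000$ at the initial state $(-3,0)$.

Thus the density statement of Theorem 2 is false in the $C^1$ topology, even for reach-avoid tasks.

## Appendix: Proofs

### Proof of Proposition 1

Under any controller, the conditional law of the next cell, given the past cells and actions, is an average of members of $\Gamma_{s,u}$. It therefore belongs to $\Gamma_{s,u}$. So the cell process is generated by a strategy and an adversary of $\mathcal U$. Every strategy is also a controller. This gives the two inner inequalities.

Moving points to their representatives changes $\mathcal T_f(\cdot\mid s,u)$ by at most $2\eta$ in $\mathcal W_\infty$, and the result lies in $\Gamma_{s,u}$. Hence every adversary of $\mathcal U$, started at the representative of $x$, is an $e$-adversary from $x$. Controllers restrict to strategies of $\mathcal U$, and the outer inequalities follow. ∎

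### Proof of Lemma 1

Since $P_W$ has no atoms, there are continuous maps $g_k$ from $W$ to the auxiliary cube such that the law $\mu_k$ of $(w,g_k(w))$ converges weakly to $\mu$. To construct them, divide $W$ into small cells. Split each cell into pieces of equal probability, and send these pieces to the points of a fine uniform grid. Then approximate this map in probability by a continuous one.

In fact $\mathcal W_\infty(\mu_k,\mu)\to0$. Partition $\Omega$ by a grid into cells of diameter at most $a$, with positive $\mu$-measure and $\mu$-null boundaries. Their adjacency graph is connected, and the differences between their $\mu_k$-masses and $\mu$-masses tend to zero. Balance these differences by a flow on a spanning tree. For large $k$, each cell sends out less than its own mass, so the flow can be realized by moving mass only between adjacent cells. This gives a coupling with displacement at most $2a$.

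The fields $F(x,u,w,g_k(w))$ therefore converge to $F$ in $d$, and they are within $\|F-f\|$ of $f$. It remains to approximate a member of $\mathcal F$ uniformly by regular fields.

First approximate it by an $L$-Lipschitz field. Then add $\lambda\operatorname{dist}(Nw_l,\mathbb Z)$ to the $l$-th component, for $l\le n$, where $\lambda$ is small and $\lambda N\ge L+1$. Fix $x$, $u$ and $w_{n+1},\dots,w_d$. On each of boundedly many cubes of side $1/(2N)$, the resulting map of $(w_1,\dots,w_n)$ does not decrease distances. So the preimage of a Borel set $A$ has Lebesgue measure at most a constant times that of $A$. By Assumption 2, the transition density is bounded. ∎

### Proof of Lemma 2

Fix $a>0$ and a finite $a$-net $S$ of $X_{\rm safe}$, and let $s(\cdot)$ be a Borel nearest-point map. Take $e\le a$ so small that, for every $e$-adversary from $x$ and every first action $u$, the state $x_1$ can be coupled with $y\sim\mathcal T_f(\cdot\mid x,u)$ so that $|x_1-y|\le a$. Unless $y$ is within $a$ of a region boundary, $z_1=z\cdot y$.

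If $z_1$ is live, the adversary acts from time $1$ as an $a$-adversary from $s(x_1)$. Any controller then wins with conditional probability at most $\overline v_a(s(x_1),z_1)$. A controller that switches to an $a$-optimal controller for $\underline v_a(s(x_1),z_1)$ wins with conditional probability at least that value minus $a$.

Bound these two values by the maximum and the minimum, respectively, over $S\cap B(y,2a)$. The bounds are Borel functions of $y$, and by (1) they lie between $\underline v_{3a}(y,z\cdot y)$ and $\overline v_{3a}(y,z\cdot y)$. Region boundaries have probability zero. Letting $a\to0$ and applying Fatou's lemma proves both inequalities. ∎

### Proof of Lemma 3

Take any controller and any $a$-adversary for $G$ from $x^*$. Put $s_0=x^*$. For $t\ge1$, round $x_t$ to a point $s_t\in S$ of the same region, within distance $a$.

Given the history, $x_{t+1}$ can be coupled with $\omega\sim\mu$ so that $|x_{t+1}-G(x_t,u_t,\omega)|\le a$. For $\omega\in\Delta$,
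$$|s_{t+1}-G(s_t,u_t,\omega_\Delta)|\le2a+e/4\le e.$$
The conditional law of $(s_{t+1},z_{t+1})$ is thus a mixture of the laws of available decisions. So $(s_t,z_t)$ has the law induced by a randomized policy, and the value of the MDP is at least $\overline v_a(G;x^*,z^*)$. Finite parity MDPs have optimal deterministic memoryless policies [13]. ∎

### Proof of Lemma 4

Add a noise coordinate $b\in[-1,1]$, and choose continuous $[0,1]$-valued functions as follows:

- $\chi_i(x)$ equals $1$ on $B(p_i,\rho/2)$ and $0$ outside $B^\circ(p_i,\rho)$;
- $\chi'(\omega)$ vanishes on all cell boundaries, and equals $1$ on a fraction at least $1-\zeta/2$ of the measure of each cell;
- $\chi''(b)$ vanishes on an interval, and equals $1$ with probability at least $1-\zeta/2$.

For live $i$, $x\in B(p_i,\rho)$, $u=u_i$ and $\omega\in\Delta$, consider the path that traverses the segment from $F_0(x,u,\omega)$ to $y_{i,\Delta}$ during $[0,\frac12]$ and $\ell_{i,\Delta}$ during $[\frac12,1]$. Let $F$ be its value at time $\chi_i(x)\chi'(\omega)\chi''(b)$. Elsewhere put $F=F_0$.

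The cutoffs make $F$ continuous, and (a) and (b) hold by construction. If $x\in B(p_i,\rho/2)$ and $u=u_i$, then $F=p_j$ with probability at least $(1-\zeta)P(i,j)$. The adversary moves this mass by at most $\rho/4$, which does not change its label. This proves (c). ∎

### Proof of Lemma 5

Put $h=\alpha/3$. Cover the compact set of points in the range of $G_0$ that are within $h$ of $\Sigma$ by finitely many balls $B(o_k,h/8)$ with $o_k\notin\Sigma$. By Assumptions 1 and 3(i), there is a path $\ell_k$ in $B^\circ(o_k,2h)\setminus\Sigma$ that starts at $o_k$ and visits every region meeting $B^\circ(o_k,2h)$.

Let $\chi_k$ be a continuous cutoff equal to $1$ on $B(o_k,h/8)$ and $0$ outside $B(o_k,h/4)$. Let $\psi_k:[-1,1]\to[0,1]$ be continuous surjections with disjoint supports that avoid $0$. For $b\in\operatorname{supp}\psi_k$, let $\Psi(y,b)$ be the point at time $\chi_k(y)\psi_k(b)$ on the path that goes straight from $y$ to $o_k$ and then follows $\ell_k$. For other $b$, put $\Psi(y,b)=y$. Then $G_1:=\Psi(G_0,b)$ satisfies (a).

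Choose $\tau<h/4$ such that every $\ell_k$ is more than $2\tau$ from $\Sigma$. Suppose $y$ is within $\tau$ of $\Sigma$ and of $\Psi(y_0,b)$, where $y_0\in\Phi_{G_0}(x,u)$. Then $\Psi(y_0,b)$ lies on no $\ell_k$, so it is within $h/4$ of $y_0$. Hence $|y-y_0|\le h/2$, and $y_0$ is within $h$ of $\Sigma$.

It follows that $y_0\in B(o_k,h/8)$ for some $k$, and so $\ell_k\subset\Phi_{G_1}(x,u)$. Since $B(y,\tau)\subset B^\circ(o_k,2h)\subset B(y,\alpha)$, property (b) holds. ∎

### Proof of Lemma 6

Openness follows from (1). For density, fix a nonempty open set $\mathcal O\subset\mathcal F$. Values without a state argument are taken at $(x^*,z^*)$.

**Step 1: a neighborhood on which $\overline v$ is almost constant.** Let $m=\inf_{\mathcal O}\overline v$. Choose $f\in\mathcal O$ and $\theta>0$ such that $\mathcal O$ contains the $10\theta$-ball about $f$ and $\overline v_{10\theta}(f)<m+\varepsilon/2$. Every extended field $F$ with $\|F-f\|<10\theta$ satisfies
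$$m\le\overline v(F)<m+\varepsilon/2.\tag{3}$$
The upper bound follows from (1). The lower bound follows from Lemma 1 and upper semicontinuity.

It suffices to construct such an $F$ with $\underline v(F)\ge m-\varepsilon/2$. Then $D(F)<\varepsilon$, and Lemma 1 and upper semicontinuity give a field in $\mathcal O$ with $D<\varepsilon$.

**Step 2: a narrow field and a wide field.** Choose $\alpha\in(0,\theta)$ such that $f$ varies by at most $\theta/4$ when $x$ moves by at most $3\alpha$. With $w'$ uniform on $[-1,1]^n$, put
$$F_0=f+\theta w',\qquad G_0=f+3\theta w'.$$
Apply Lemma 5 to $G_0$ and $\alpha$ to obtain $G_1$ and $\tau$. For $\delta>0$, define the open sets
$$O_\delta(x,u):=\Phi_{G_1}(x,u)\oplus B^\circ(0,\delta).$$
They contain $f(x,u,W)\oplus B(0,3\theta)$.

**Step 3: robust invariant sets.** Fix $w^\circ\in W$ and a finite set $Q\subset X^\circ$ such that every $f(x,u,w^\circ)$ is within $\theta/4$ of $Q$. For $J\subset Q\times Z$ and a priority $c$, let $E(J,c)$ consist of the triples $(x,z,u)$ such that $(x,z)$ is live, $z$ has priority at most $c$, and
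$$(q,z\cdot q)\in J\quad\text{for some }q\in Q\cap B(f(x,u,w^\circ),\theta/4).$$
These sets form a finite family of compact sets.

Write $\operatorname{pr}$ for the projection that drops the action. Call a set $K$ of triples *$\delta$-invariant* if
$$(x,z,u)\in K,\quad y\in O_\delta(x,u)\qquad\Longrightarrow\qquad(y,z\cdot y)\in\operatorname{pr}K.$$
Unions of such sets are $\delta$-invariant. So are their closures, because $y\in O_\delta(x,u)$ implies $y\in O_\delta(x',u)$ for all $x'$ near $x$. Thus every $E=E(J,c)$ has a largest $\delta$-invariant subset $K_\delta(E)$. It is compact and decreases with $\delta$.

For each $E$ and each member $V$ of a countable base of open sets, exclude the value $\sup\{\delta:K_\delta(E)\cap V\ne\emptyset\}$. Choose $\delta\in(0,\tau)$ that is not excluded. Then $\bigcup_{\beta>0}K_{\delta+\beta}(E)$ is dense in $K_\delta(E)$. By compactness, there is $\beta\in(0,\alpha)$ such that
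$$\text{for every }E,\text{ each point of }K_\delta(E)\text{ is within }\alpha\text{ of }K_{\delta+\beta}(E).\tag{4}$$

Put $G=G_1+\delta w''$, with $w''$ uniform on $[-1,1]^n$. Then $\|G-f\|\le5\theta$ and $G(x,u,w,0)=f(x,u,w)$.

**Step 4: recurrent classes lie near the invariant sets.** Take an $e$-chain of $G$ for each $e$ in a sequence tending to zero. By Lemma 3 and (3), its acceptance probability is at least $m$. Below, $o(1)$ refers to $e\to0$ and is uniform over states and cells. We take $e$ small enough that each $B(q,3e)$, $q\in Q$, lies in one region.

Call a recurrent class $\mathcal C$ of live states *good* if its largest priority $c$ is even. For such a class, put
$$J=\{(q,z_j):q\in Q,\ j\in\mathcal C,\ |s_j-q|\le2e\},\qquad E_{\mathcal C}=E(J,c).$$
The set $\widehat{\mathcal C}=\{(s_i,z_i,u_i):i\in\mathcal C\}$ lies in $E_{\mathcal C}$. Indeed, any $q\in Q$ within $\theta/4$ of $f(s_i,u_i,w^\circ)$ belongs to $\Phi_G(s_i,u_i)$. Some successor of $i$ is therefore within $2e$ of $q$ and has automaton state $z_i\cdot q$.

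We claim that
$$\text{each point of }\widehat{\mathcal C}\text{ is within }o(1)\text{ of }K_\delta(E_{\mathcal C}).\tag{5}$$
Otherwise, along a subsequence, $E_{\mathcal C}$ is a fixed set $E$ and $\widehat{\mathcal C}$ has a Hausdorff limit $K\subset E$ that is not contained in $K_\delta(E)$.

Let $(x,z,u)\in K$ and $y\in O_\delta(x,u)\cap X^\circ$, and write $y=G(x,u,\omega)$. Take chain triples converging to $(x,z,u)$, and their successors for cells containing $\omega$. These successors converge to $y$, so they eventually have its label. Thus $(y,z\cdot y)\in\operatorname{pr}K$. Any other $y\in O_\delta(x,u)$ is a limit of interior points of its own region, so the same conclusion holds because $K$ is closed. Hence $K$ is $\delta$-invariant, a contradiction.

For each good class, write $K^+=K_{\delta+\beta}(E_{\mathcal C})$. Its *core* is $\operatorname{pr}K^+$. Its *halo* is the set of live pairs within $3\alpha$ of the core. By the choice of $\alpha$, if $(x,z,u)$ is within $3\alpha$ of $K^+$, then
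$$(y,z\cdot y)\text{ lies in the core for every }y\in f(x,u,W)\oplus B(0,2\theta).\tag{6}$$

**Step 5: the paths.** For small $e$, we choose every path $\ell_{i,\Delta}$ inside the open set
$$V_{i,\Delta}:=O_{\delta+\beta/2}(p_i,u_i)\cap B^\circ(y_{i,\Delta},7\theta).$$
Write $j=j(i,\Delta)$. If $i$ is in no good class, follow $\lambda\mapsto G(p_i,u_i,w_\Delta,\lambda\omega'_\Delta)$ for $0\le\lambda\le1$. Then go straight to $p_j$, which is at distance at most $2e$.

If $i$ is in a good class $\mathcal C$, we also require the path to lie in
$$H_i:=\operatorname{int}\{y:(y,z_i\cdot y)\text{ is in the halo of }\mathcal C\}.$$
By (5), there is $(\tilde x,z_i,u_i)\in K_\delta(E_{\mathcal C})$ with $|\tilde x-p_i|=o(1)$. Invariance and (4) give $O_\delta(\tilde x,u_i)\subset H_i$.

Go straight from $y_{i,\Delta}$ to $f(\tilde x,u_i,w_\Delta)$, and then follow $\lambda\mapsto G(\tilde x,u_i,w_\Delta,\lambda\omega'_\Delta)$ until $\lambda$ is nearly $1$. This route stays in the open set $O_\delta(\tilde x,u_i)$. After a small further move within that set, it ends at a point $y_1\in X^\circ$ with $|y_1-p_j|=o(1)$. We finish in one of two ways.

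*Case A: $y_1$ is within $\tau$ of $\Sigma$.* Since $\delta<\tau$, Lemma 5(b) applies. For every $y\in B(y_1,\tau)$, it gives a point $y'\in\Phi_{G_1}(\tilde x,u_i)$ in the same region, with $|y-y'|\le2\alpha$. The pair $(y',z_i\cdot y')$ belongs to $\operatorname{pr}K_\delta(E_{\mathcal C})$. By (4), $B^\circ(y_1,\tau)\subset H_i$. We go straight from $y_1$ to $p_j$.

*Case B: $y_1$ is farther than $\tau$ from $\Sigma$.* The possible points $y_1$ lie in a fixed compact set disjoint from $\Sigma$. Cover that set by finitely many neighborhoods $N$ as in Assumption 3(ii), each of diameter less than $\beta/4$. For small $e$, one of them contains both $y_1$ and $p_j$.

If these points lie in the same region $r$, join them in $N\cap\operatorname{int}r$. Otherwise join them in $N$. In either case, every point of the open set used has the label of $y_1$ or of $p_j$. The pair $(y_1,z_i\cdot y_1)$ belongs to $\operatorname{pr}K_\delta(E_{\mathcal C})$, and $(p_j,z_j)$ is within $o(1)$ of that set by (5). By (4), the open set used lies in $H_i$.

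In both cases, the last piece stays within $\beta/4$ of $y_1$. For small $e$ we have $O_{\delta+\beta/4}(\tilde x,u_i)\subset O_{\delta+\beta/2}(p_i,u_i)$, so the whole path lies in $V_{i,\Delta}\cap H_i$.

Since $n\ge2$, deleting finitely many points does not disconnect a connected open set. We can therefore choose every path, within its required open set, to avoid all markers other than its endpoints.

**Step 6: the perturbed field.** Fix $e<\theta/16$ small enough for Step 5, and such that the error in (5), increased by $e$, is less than $\alpha$. Choose a horizon $M$ and $\zeta>0$ with
$$(1-\zeta)^M\Pr\big(\text{the chain reaches a good class or }z_\top\text{ within }M\text{ steps}\big)\ge m-\varepsilon/2.\tag{7}$$
Choose $\rho$ as in Lemma 4 and so small that:

- each path is more than $2\rho$ from every marker other than its endpoints;
- $O_{\delta+\beta/2}(p_i,u_i)\subset O_{\delta+3\beta/4}(x,u_i)$ for all live $i$ and all safe $x\in B(p_i,\rho)$.

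Apply Lemma 4 to the narrow field $F_0$. The resulting field satisfies $\|F-f\|\le8\theta$. Each segment in Lemma 4(a) lies within $\theta$ of $f(x,u,w)$. Hence $\Phi_F(x,u)$ lies in the union of $f(x,u,W)\oplus B(0,\theta)$ and, when $x\in B(p_i,\rho)$ and $u=u_i$, the paths $\ell_{i,\Delta}$. In particular,
$$\Phi_F(x,u)\subset O_{\delta+3\beta/4}(x,u)\qquad\text{for all }x,u.\tag{8}$$
Finally, choose $e'\in(0,\min\{\rho,\beta\}/4)$ smaller than the distance from each path of a good class to the complement of its set $H_i$.

**Step 7: good classes are won against every $e'$-adversary.** Fix a good class $\mathcal C$ with largest priority $c$. At $(x,z)$, use the first applicable rule.

1. If $x\in B(p_i,\rho)$ and $z=z_i$ for some $i\in\mathcal C$, play $u_i$.
2. If $(x,z)$ is in the core, play an action $u$ with $(x,z,u)\in K^+$.
3. If $(x,z)$ is in the halo and $x$ is in no ball $B(p_l,\rho)$, play an action $u$ with $(x,z,u)$ within $3\alpha$ of $K^+$.

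Breaking ties by a fixed order on $U$ gives a Borel controller. By (4) and (5), the triple played under each rule is within $3\alpha$ of $K^+$.

We first show that some rule applies at the next pair $(y,z\cdot y)$. After rule 2, this pair is in the core, by (8) and the invariance of $K^+$. This remains true when $x$ is near a marker belonging to a different automaton state. After rule 3, the pair is in the core by (6).

After rule 1, the pair is in the core if $y\in f(x,u_i,W)\oplus B(0,2\theta)$, again by (6). Otherwise $y$ is within $e'$ of some path $\ell_{i,\Delta}$, so the pair is in the halo. If $y$ is in no marker ball, the condition of rule 3 holds. If $y\in B(p_l,\rho)$, then $p_l$ is an endpoint of that path. It cannot be the starting point, since $B(y_{i,\Delta},\rho)\subset f(x,u_i,W)\oplus B(0,2\theta)$. Thus $l=j(i,\Delta)\in\mathcal C$ and $z\cdot y=z_l$, so rule 1 applies.

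The run therefore stays in the halo forever. In particular, it remains live and sees no priority above $c$.

We now show that priority $c$ recurs. Every triple played is within $3\alpha$ of $E_{\mathcal C}$. By the definition of that set, there is $j\in\mathcal C$ with
$$z_j=z\cdot p_j,\qquad|p_j-f(x,u,w^\circ)|\le\theta/2+3e.$$
On $B(f(x,u,w^\circ),3\theta/4)$, the kernel $\mathcal T_{F_0}(\cdot\mid x,u)$ dominates a fixed positive multiple of Lebesgue measure. This holds because $w$ is near $w^\circ$ with positive probability and $\theta w'$ is uniform on $B(0,\theta)$. By Lemma 4(b), $\mathcal T_F(B(p_j,\rho/4)\mid x,u)$ is bounded below by a positive constant. So is the probability that the next pair lies in $N_j$.

From $N_j$, Lemma 4(c) gives a uniformly positive probability of seeing priority $c$ within $|\mathcal C|$ steps. These bounds hold after every history. By the conditional Borel–Cantelli lemma, $c$ occurs infinitely often almost surely, and the run is accepted.

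**Step 8: conclusion.** Starting near $(x^*,z^*)$, play $u_i$ in $N_i$, and arbitrarily elsewhere, until the run enters some $N_i$ with $i$ in a good class. Then use the rules for that class forever. By Lemma 4(c), (7) and Step 7, $\underline v_{e'}(F)\ge m-\varepsilon/2$, as required in Step 1. ∎

### Proof of Theorem 1

The true kernel is an $e$-adversary, so $\underline v\le\Pr^*_f\le\overline v$. With finitely many actions, the optimal reachability probability is the increasing limit of value iteration and satisfies the Bellman equation [14]. By Lemma 2 and induction, $\underline v$ dominates every iterate. Hence $\underline v=\Pr^*_f$.

By (1), $\limsup_{f'\to f}\Pr^*_{f'}\le\overline v(f)$. For the reverse inequality, take an $e$-chain of $G=f$ from $(x,z)$. Apply Lemma 4 with $F_0=f$ and straight paths. The resulting field satisfies $\|F-f\|\le2e$.

By Lemma 4(c), every $M$-step path of the chain is reproduced with at least $(1-\zeta)^M$ times its probability. Acceptance occurs in finite time. Taking $M$ large and then $\zeta$ small therefore gives
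$$\underline v(F;x,z)>\overline v(f;x,z)-e.$$
By Lemma 1 and lower semicontinuity, some regular $f'$ satisfies
$$\|f'-f\|<3e,\qquad\underline v(f';x,z)>\overline v(f;x,z)-e.\tag{9}$$
Letting $e\to0$ proves the second identity. The derivation of (9) used only continuity of $f$.

Now suppose the problem is well posed. For a regular field and a bounded Borel function $g$, the integral $\int g\,d\mathcal T(\cdot\mid x,u)$ is continuous in $x$. This follows by approximating $g$ in $L^1$ by continuous functions and using the density bound. By the Bellman equation, $\Pr^*_f(\cdot,z)$ and $\Pr^*_{f'}(\cdot,z)$ are continuous.

Uniform convergence on the live initial pairs therefore extends to their compact closure. The two identities give $D=0$ on this closure. Asymptotic optimality follows from (2) and Proposition 1.

Finally, bounds with gap at most $\varepsilon$ that are valid for all regular $f'$ near $f$ imply $\sup_x|\Pr^*_{f'}-\Pr^*_f|\le\varepsilon$ for those $f'$. If such bounds exist for every $\varepsilon$, the problem is well posed. ∎

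### Proof of Theorem 2

Openness follows from (1). For each live pair, the set $\{f:D(f;x,z)<\varepsilon\}$ is open and dense. This is Lemma 6 in general. For LTL$_f$ it follows from (9) and upper semicontinuity of $\overline v$, without Assumption 3 or $n\ge2$.

Fix a nonempty open set $\mathcal O\subset\mathcal F$, a field $f_0\in\mathcal O$ and an interior point $w^\circ$ of $W$. For small $a$, a cutoff on $B(w^\circ,2a)$ gives $f_1\in\mathcal O$ with
$$f_1(x,u,w)=f_0(x,u,w^\circ)+(w-w^\circ)_{1,\dots,n}\qquad\text{for }|w-w^\circ|\le a.$$
By Brouwer's fixed point theorem, every $f$ with $\|f-f_1\|<a/2$ satisfies
$$\Phi_f(x,u)\supset B(f_0(x,u,w^\circ),a/2).$$
Hence there is a finite set $A\subset X^\circ$ that meets every support of every such $f$.

A finite intersection of open dense sets is open and dense, and regular fields are dense. We can therefore choose a regular $f\in\mathcal O$ with $\|f-f_1\|<a/2$ and $D(f;q,z)<\varepsilon$ for all live pairs with $q\in A$.

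The upper semicontinuous function $D(f;\cdot)$ attains its maximum $D_{\max}$ at a live pair $(x,z)$. Choose $u$ attaining the first maximum in Lemma 2. Subtracting the two inequalities gives
$$D_{\max}\le\int D(y,z\cdot y)\,\mathcal T_f(dy\mid x,u).$$
So the integrand equals $D_{\max}$ almost surely. But the support contains some $q\in A$. On a neighborhood of $q$ the label is constant and the integrand is less than $\varepsilon$, by upper semicontinuity or because $z\cdot q$ is a sink. This neighborhood has positive probability, so $D_{\max}<\varepsilon$.

By (2), $f\in\mathcal G$, which proves density. The statements about abstractions follow from Proposition 1. ∎

### Proof of Corollary 1

Part (i) holds because regular fields are dense. For (ii), intersect the sets $\mathcal G$ over the countably many automata and over $\varepsilon=1,\frac12,\frac13,\dots$, and apply Baire's theorem. The controllers returned by Algorithm 1 use only the current cell and the automaton state. ∎

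### Proof of Theorem 3

Let $\Lambda=\{|x_2|\le x_1/10\}$. Supports under action $0$ miss $\Lambda$. Suppose that a support under action $1$ contains a point $p\in\Lambda$ with $p_1=a>0$, produced by the disturbance $w$. Then $a\le1.01$, $w_1\ge a-0.01$ and $|w_2|\le0.12$.

Put $p'=(a/2,-a/40)$. The cube $B(w+p'-p,a/100)$ lies in $W$ and within $0.51a$ of $w$. Its image therefore lies in $B^\circ(p',a/50)$, which is contained in the interior of bad. So bad is entered with probability at least $(a/50)^2/4$.

Choose $p$ with $a$ maximal. The part of the support in goal has diameter at most $a$, so its preimage has diameter at most $a/0.99$. Its probability is at most $(a/0.99)^2/4$. If no point with $a>0$ exists, goal has probability zero. At every step, goal is thus entered with at most $2551$ times the probability of bad. Summing over the first entry time into $\Lambda$ gives, at $(-3,0)$,
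$$\underline p\le{\Pr}^*_{f+h}\le1-1/2552 .$$

It remains to show that $\overline p=1$. By the contraction principle, every support under action $0$ contains $I=[-3.5,-2.5]\times\{0\}$. Under action $1$, the support from one end of $I$ misses $\Lambda$, and the support from the other end meets its interior. Meeting $\Lambda$ is a closed condition on $x$, while meeting its interior is an open condition. Since $I$ is connected, some $x^*\in I$ has a support that meets $\Lambda$ but not its interior. By the preceding estimate, this support meets $\Lambda$ only at the origin, which belongs to goal.

In the SMDP, play $1$ in the cell of $x^*$ and $0$ elsewhere. Every cluster used contains a safe cell outside bad. Under action $0$, some cluster contains the cell of $x^*$. Under action $1$, some cluster contains the goal cell of the origin. An adversary that makes these choices reaches goal almost surely and never enters bad. Hence $\overline p=1$. ∎
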